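# SPADE: The Minimax Price of Learning Which Covariates to Measure in Budget-Constrained Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who can measure at most $K$ of $p$ costly covariates on each unit must learn during the trial which ones are worth buying. We determine how much this learning inflates the mean squared error of the average treatment effect estimate, relative to an oracle that allocates the same units and budget optimally. Let $n$ be the number of units on which the $K$ most expensive covariates could be measured. For every cost vector and all $n$ beyond a polynomial in $p$, the minimax relative excess is $p\sqrt{K/n}$ up to logarithmic factors. It is attained by a Spanner-based Acquisition Design (SPADE), which is exactly unbiased and has asymptotically exact coverage. SPADE needs no linear model, no independence among covariates, and no bound on their condition number. The lower bound holds for all adaptive designs and all estimators. We also show that for $n$ below order $p^2$, no method can be guaranteed even a one percent improvement on the difference in means.

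## 1 Introduction

A few well-chosen baseline measurements can remove most of the variance of a randomized trial. Choosing them is hard when each has a price, because the value of a covariate depends on what is measured with it. Two assays may be redundant, or each may be useless until the other cancels a shared source of noise. The experimenter thus faces about $\binom pK$ candidate sets and sees only one on each unit.

Husar and Volfovsky [11] formulated this problem and proposed DARTS, a budgeted Thompson sampler embedded in a batched trial. They prove validity, and they obtain a regret of order $\sqrt{pQ}$ after $Q$ measurements. That regret concerns a proxy reward that is additive over covariates. Its link to variance is assessed by simulation, and correlated covariates and the role of heterogeneous costs are left open. We address the question behind the proxy: how close can any experiment come to the oracle's variance? Three lines of work are relevant.

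**Efficiency of experimental designs.** Armstrong [1] gives first-order efficiency bounds for adaptive experiments. Li and Simchi-Levi [15] and Cytrynbaum [8] study how fast such bounds can be approached when covariates are observed. Carneiro, Lee and Wilhelm [6] select costly covariates from pre-experimental data. Xu, Xu and Zhou [17] obtain minimax rates for budgeted prediction from a fully observed training sample. In our problem no unit is ever fully observed.

**Regression with limited attribute observation.** Foster, Kale and Karloff [10] obtain regret polynomial in $p$ when the learner reads at least two more attributes than its comparator. With no extra attributes, Cao et al. [5] prove an upper bound of order $\binom pK^{1/2}\sqrt T\log T$ and a lower bound of order $\sqrt{pT}/K$. These results allow adversarial data, but they control additive error for bounded data and coefficients. Relative efficiency requires multiplicative error, and the best coefficients can be arbitrarily large.

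**Bandits and optimal design.** We build on elimination under knapsack constraints [2], phased elimination for linear bandits [14], and volumetric spanners [3, 12]. The last two methods take the scale of each action's noise as known. Here these scales are unknown and may differ by arbitrary factors. We learn them using Clarkson's sampling argument [7] inside a sample, infer and discard loop of the kind used by Kane et al. [13].

**Contributions.** **First**, we determine the minimax excess variance in terms of $p$, $K$, the budget and an arbitrary cost vector (Theorem 1). **Second**, we show that $\tilde O(p^2K^2)$ partially observed units determine the second moment of every $K$-sparse combination within a factor of two, regardless of conditioning (Theorem 2). **Third**, we give a design that attains the minimax rate with valid inference (Theorem 3). **Fourth**, we prove lower bounds against all designs and estimators (Theorem 4). They show that the $K$ largest costs govern the difficulty, even if every other covariate is free.

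## 2 Sequential randomized trial

**Design and budget.** Units are i.i.d. copies of $(X,Y(0),Y(1))\sim P$ with $X\in\mathbb R^p$. The estimand is $\tau=\mu_1-\mu_0$, where $\mu_z=\mathbb EY(z)$. Measuring covariate $j$ on one unit costs $c_j\ge0$. Write $c(S)=\sum_{j\in S}c_j$ and $\mathcal S=\{S\subseteq[p]:|S|\le K\}$.

A design enrolls at most $N$ units. On enrolling unit $i$, it chooses $S_i\in\mathcal S$ and sees $X_{i,S_i}$. Then or later, it assigns $Z_i\in\{0,1\}$ and sees $Y_i=Y_i(Z_i)$. Each decision may use all earlier observations and external randomness, subject to $\sum_ic(S_i)\le B$ on every run. This covers batching, rerandomization and response-adaptive assignment. The *effective size* of the experiment is
$$n=\min\{N,\;B/\bar c\},\qquad \bar c=\max_{S\in\mathcal S}c(S).$$

**Covariate adjustment and the oracle.** Let $Z$ be a fair coin, $W=2Z-1$ and $Y=Y(Z)$. The per-unit asymptotic variance of Lin's estimator [16] with covariates $S$ is
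$$V(S)=4\min_{b_0,b_1,\beta}\mathbb E(Y-b_0-b_1W-\beta^\top X_S)^2 .$$
The oracle measures $S$ on $x_S$ units and pools by inverse-variance weighting. Its variance is $1/I^*$, where
$$I^*=\max\Big\{\sum_S\frac{x_S}{V(S)}:\ x\ge0,\ \sum_Sx_S\le N,\ \sum_Sx_Sc(S)\le B\Big\}.\tag{1}$$
For Gaussian data with a constant effect, no design can beat this uniformly in $(\mu_0,\mu_1)$, even with known covariance (Lemma 4).

**The price of learning.** Put $U=(Y,1,W,X)$ and $q(v)=\mathbb E(v^\top U)^2$. Let $L_S$ be the space of vectors supported on the coordinates of $(Y,1,W,X_S)$. Fix $\kappa\ge6$, and let $\mathcal P$ contain the laws satisfying the following for all $S\in\mathcal S$.

- **(A1)** Every nonzero $v\in L_S$ has $0<q(v)<\infty$ and $\mathbb E(v^\top U)^4\le\kappa\,q(v)^2$.
- **(A2)** $V(S)\ge N^{-3}V(\emptyset)$.

Condition (A1) bounds kurtosis and excludes exact collinearity, but imposes no eigenvalue bound. Condition (A2) says that $R^2\le1-N^{-3}$. It serves only to control the effect of rare failures. Define
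$$\mathcal R=\inf_{\text{design},\,\hat\tau}\ \sup_{P\in\mathcal P}\ \big\{I^*\,\mathbb E(\hat\tau-\tau)^2-1\big\}.$$

Throughout, $C$ is a sufficiently large constant that depends only on $\kappa$ and may change between occurrences. We let $\Lambda$ be the smallest odd integer above a sufficiently large constant multiple of $K\log(ep/K)+\log N$.

**Theorem 1 (Minimax excess variance).** *Let $6\le K\le p/C$. For all costs, $N$ and $B$ with $n\ge Cp^2\Lambda^3$,*
$$\frac{p}{C\sqrt n}\le\mathcal R\le Cp\sqrt{\frac\Lambda n}.$$
*If also $n\ge Cp^3\log K$, then*
$$\frac pC\sqrt{\frac{K}{n\log K}}\ \le\ \mathcal R\ \le\ Cp\sqrt{\frac{K\log(ep/K)+\log N}{n}}.$$

Theorem 1 follows from Theorems 3 and 4 below. Arbitrary correlation therefore carries only a polynomial price, although there are exponentially many sets. The price is still much higher than the additive proxy suggests. With equal costs there are $Q=Kn$ measurements, and a regret of $\sqrt{pQ}$ amounts to $\sqrt{p/(Kn)}$ per measurement. The excess variance exceeds this by a factor of about $K\sqrt p$.

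Costs enter the rate only through $\bar c$. A pool with one covariate of cost $\bar c$ and $p-1$ free ones is as hard, up to logarithms, as a pool in which each costs $\bar c/K$.

## 3 Variable selection via spanners and elimination

### 3.1 Problem formulation

Suppose $K$ very noisy covariates sum to the outcome, while any $K-1$ of them are nearly independent of it. No fixed additive accuracy in the pairwise correlations suffices to certify such a set. We need to estimate $q(v)$ to *relative* accuracy.

The useful structure is that $q(v)$ is linear in $vv^\top$, which lies in a space of dimension $D=(p+3)(p+4)/2$. Set $m=2D$. Let $\mathcal W$ be a compact set of nonzero vectors, and let $\mathcal H$ be the span of $\{ww^\top:w\in\mathcal W\}$. A *spanner* of $\mathcal W$ is a tuple $(w_1,\dots,w_m)\in\mathcal W^m$ maximizing the determinant of $\sum_j\phi_j\otimes\phi_j$ on $\mathcal H$, where $\phi_j=w_jw_j^\top$.

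Given a spanner, let $\lambda(v)$ be the minimum-norm least-squares solution of $\sum_j\lambda_j\phi_j=vv^\top$. Set $Q(v)=\|\lambda(v)\|_2$ if the equation holds exactly, and $Q(v)=\infty$ otherwise.

**Lemma 1.** *$Q(w)\le1$ for every $w\in\mathcal W$.*

Suppose $w_j\in L_{S_j}$. To *extrapolate* from the spanner, form $\Lambda$ independent groups. In each group and for each $j$, measure $S_j$ on $n_j\ge 1$ fresh units, assign them by fair coins, and let $y_j$ be their average of $(w_j^\top U)^2$. Define $\hat q(v)$ as the median over groups of $\sum_j\lambda_j(v)y_j$.

**Lemma 2.** *Assume (A1), and suppose $q(w_j)^2\le4n_j/t$ for all $j$. With probability at least $1-e^{-\Lambda/C}$,*
$$|\hat q(v)-q(v)|\le6\sqrt{\kappa/t}\;Q(v)\qquad\text{for all }S\in\mathcal S,\ v\in L_S.$$

Both lemmas adapt known arguments and are proved in Appendix A.1.

### 3.2 From a few measured sets to all sets

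A spanner of the vectors normalized by $q(v)=1$ would give relative accuracy at once, but that normalization is what we are trying to learn. We break the circle by normalizing only a random sample of sets.

Let $t_1=\lceil2400^2\kappa\rceil$. Initially all sets are *unresolved*. Repeat the following **calibration round** $\Lambda$ times, or until no unresolved set remains.

1. Draw $4m$ sets independently and uniformly from the unresolved sets.
2. Run a pilot for each distinct set $S$ drawn. Measure $S$ on $\Lambda$ groups of $t_1$ units with fair-coin assignment. For $v\in L_S$, let $\tilde q_S(v)$ be the median of the group averages of $(v^\top U)^2$. Put $\mathcal W_S=\{v\in L_S:\tilde q_S(v)=1\}$.
3. Take a spanner of the union of these $\mathcal W_S$, and extrapolate with $n_j=t_1$.
4. Declare an unresolved set $S$ resolved if $Q(v)\le3\hat q(v)$ for all $v\in L_S$. In that case store $q_S=\hat q|_{L_S}$.

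If a pilot function vanishes at a nonzero vector, or a set is never resolved, use $\|v\|_2^2$ for the function concerned. Every $q_S$ is then continuous, homogeneous of degree two, and positive away from zero.

**Theorem 2 (Calibration without a condition number).** *Under (A1), calibration uses at most $Cp^2\Lambda^2$ units. With probability at least $1-e^{-\Lambda/C}$,*
$$\tfrac12q(v)\le q_S(v)\le2q(v)\qquad\text{for all }S\in\mathcal S,\ v\in L_S .$$

The proof is in Appendix A.2.

### 3.3 Elimination under a budget and variance bound

An *action* is a pair $a=(S,v)$, where $v\in L_S$ has outcome coordinate $v_Y=1$. Its cost is $c(a)=c(S)$ and its precision is $g(a)=1/(4q(v))$.

Finitely many actions suffice. Let $b_S=\min\{q_S(v):v\in L_S,\ v_Y=1\}$. From the compact set $\{v\in L_S:v_Y=1,\ q_S(v)\le4b_S\}$, retain finitely many vectors so that each of its points $v$ has a retained $v'$ with $q_S(v-v')\le b_S/(4N)$.

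Allocations of units to the retained actions form the polytope
$$\Pi=\Big\{x\ge0:\ \sum_ax_a\le N,\ \sum_ax_ac(a)\le B\Big\}.$$
Each vertex uses at most two actions. SPADE explores by running scaled copies of vertices that are still nearly optimal, so exploration wastes little precision.

A collection of units has *load* at most $\alpha$ if it uses at most $\alpha N$ units and $\alpha B$ budget. One unit has load at most $1/n$. Put $u=m\Lambda/n$.

**Algorithm 1: Spanner-based Acquisition Design (SPADE)**

1. **Warm-up.** Observe $\Lambda$ treated and $\Lambda$ control units without covariates. Let $\hat y$ be the average of the two medians and $\hat s$ the sum of the two ranges. Set $\mathcal I=[\hat y-N^3\hat s,\ \hat y+N^3\hat s]$. Assign all later units by fair coins.
2. **Calibration.** Compute the functions $q_S$ and the actions. Let $\mathcal V_1$ be the set of nonzero vertices of $\Pi$. Charge these first two steps a fixed load $\alpha_0=Cp^2\Lambda^2/n$.
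3. **Phases.** For $r=1,2,\dots$, set $t_r=4^{r-1}t_1$ and $\varepsilon_r=24\sqrt{\kappa/t_r}$, and do the following.
   - For each action $a=(S,v)$ used by $\mathcal V_r$, let $\rho_a=\max_{x\in\mathcal V_r}\min\{1,x_a/n\}$, attained at $x^a$. Put $w_a=\rho_a^{1/4}v/\sqrt{q_S(v)}$.
   - Take a spanner $w_{a_1},\dots,w_{a_m}$ of these vectors. For each of $\Lambda$ groups, each $j\le m$, and each action $b$ used by $x^{a_j}$, enroll a *cell* of $\lceil\nu\rceil$ units with action $b$, where $\nu=t_rx^{a_j}_b/n$.
   - Extrapolate, computing $y_j$ from the cell with $b=a_j$. Project $\hat q(v)$ onto $[q_S(v)/2,\,2q_S(v)]$, and substitute the result for $q(v)$ in $g(a)$ to get $\hat g_r(a)$.
   - Put $\hat I_r(x)=\sum_ax_a\hat g_r(a)$ and $M_r=\max_{\mathcal V_r}\hat I_r$. Keep $\mathcal V_{r+1}=\{x\in\mathcal V_r:\hat I_r(x)\ge(1-3\varepsilon_r)M_r\}$.
4. **Stopping.** Charge phase $r$ the load $u(t_r+2)$, and run full phases while the total stays at most one. If more than $2u$ remains, run a last phase with $t_r$ reduced to use the remainder. Let $R$ be the number of phases.
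5. **Estimation.** For a unit with action $(S,v)$, write $v^\top U=Y-b_1W-f(X_S)$ with $f$ affine. Its score is $\psi=2W(Y-\bar f)$, where $\bar f$ is the projection of $f(X_S)$ onto $\mathcal I$. With $\bar\psi$ denoting a cell average and $T=\sum_{r=2}^Rt_r$, return
$$\hat\tau=\sum_{r=2}^R\frac{t_r}{T}\hat\tau_r,\qquad \hat\tau_r=\frac{\sum_{\text{cells of phase }r}\nu\,\hat g_{r-1}(b)\,\bar\psi}{\sum_{\text{cells of phase }r}\nu\,\hat g_{r-1}(b)},\qquad\hat\sigma^2=\frac1{M_{R-1}}.$$

The design uses $O(\Lambda)$ batches. The weights $t_r/T$ are deterministic, and the weights within a phase are fixed before it starts.

**Theorem 3 (Validity and efficiency of SPADE).** *Let $1\le K\le p$ and $n\ge Cp^2\Lambda^2$. SPADE always respects the unit and budget constraints. Moreover:*

*(a) $\mathbb E\hat\tau=\tau$ whenever the outcomes are integrable.*

*(b) For every $P\in\mathcal P$,*
$$I^*\,\mathbb E(\hat\tau-\tau)^2\le1+C\Big(p\sqrt{\Lambda/n}+p^2\Lambda^2/n\Big).$$

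*(c) Along any sequence of problems with $P\in\mathcal P$ and $p^2\Lambda^2/n\to0$, we have $\hat\sigma^2I^*\xrightarrow{p}1$ and $(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.*

The proof is in Appendix A.3.

**Lower bound analysis.** Call $P$ *Gaussian* if $Y(z)=\mu_z+\eta$, where $(\eta,X)$ is centered Gaussian and $\operatorname{Var}\eta=1$.

**Theorem 4 (Minimax lower bound).** *Let $6\le K\le p/C$. Fix any costs, any design and any estimator. In each case below, some Gaussian $P\in\mathcal P$ satisfies the conclusion.*

*(a) If $N\ge2$ and $1\le n\le p^2/C$, then $\mathbb E(\hat\tau-\tau)^2\ge0.99\,V(\emptyset)/N$, although $1/I^*\le V(\emptyset)/(nN^2)$.*

*(b) If $n\ge Cp^2$, then $I^*\,\mathbb E(\hat\tau-\tau)^2\ge1+p/(C\sqrt n)$.*

*(c) If $n\ge Cp^3\log K$, then $I^*\,\mathbb E(\hat\tau-\tau)^2\ge1+C^{-1}p\sqrt{K/(n\log K)}$.*

In part (a), $V(\emptyset)/N$ is the variance of the difference in means. The proof, in Appendices A.4 and A.5, borrows the idea of linear secret sharing [18]. Large noise terms hide the unknown parameters from all but certain $K$-sets, each of which contains the most expensive covariates. These sets form about $p^2/K$ hypercubes of dimension of order $K$. One cube is slightly better than the others, and matching moments makes it hard to recognize.

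## 4 Limitations and discussion

### 4.1 Limitations

First, the results are statistical. SPADE enumerates $\mathcal S$, its constants are not optimized, and we report no simulations. The closely related prediction problem is computationally hard [10].

Second, the dependence on $K$ is matched only for $n\ge C\max\{p^3\log K,\ p^2\Lambda^3\}$. The size at which oracle efficiency first becomes possible is located between $p^2$ and $p^2\Lambda^2$. The lower bounds need $6\le K\le p/C$ and use highly collinear covariates, so well-conditioned subclasses may be easier.

Finally, units are i.i.d., inference is at a fixed horizon, and the oracle uses equal allocation and linear adjustment.

### 4.2 Discussion and future work

For moderate $K$, an experimenter needs an effective size of about $p^2$ to be sure of benefiting from a pool of $p$ covariates. Beyond that size, oracle efficiency is attainable under any correlation structure. Natural next questions are the exact dependence on $K$ between $p^2$ and $p^3$, and the conditions under which a fast heuristic such as DARTS attains the same variance.

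## A Technical appendices

### A.1 Proof of Lemmas 1 and 2

**Lemma 1.** We use the determinant exchange argument for spanners [3]. Adjoin $\phi_0=ww^\top$ to $\phi_1,\dots,\phi_m$. The $m+1$ leverage scores $\ell_j$ sum to $\dim\mathcal H\le D$, and deleting $\phi_j$ multiplies the determinant by $1-\ell_j$. By maximality $\ell_0$ is the smallest score, so $\ell_0\le D/(m+1)<1/2$. Since $\ell_0=Q(w)^2/(1+Q(w)^2)$, we get $Q(w)\le1$. ∎

The next lemma follows the VC approach to medians of means [9].

**Lemma 3.** *Let $\Delta_1,\dots,\Delta_\Lambda$ be i.i.d. random quadratic forms on $L_S$, with mean zero and finite variance $s(v)^2$ at each $v$. With probability at least $1-e^{-\Lambda/C}$, we have $|\operatorname{med}_l\Delta_l(v)|\le3s(v)$ for all $v\in L_S$.*

*Proof.* For each $v$, the event $\Delta(v)^2-9s(v)^2>0$ has probability at most $1/9$. For fixed $\Delta$, the left side is a quartic polynomial in at most $K+3$ variables. By Warren's bound [21], $j\ge K+3$ such polynomials have at most $(Cj/K)^{K+3}$ sign patterns. These events, indexed by $v$, therefore have VC dimension $O(K)$. By the VC inequality, all their empirical frequencies are below $1/2$ with the stated probability. ∎

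Since $|\mathcal S|\le(ep/K)^K$, our choice of $\Lambda$ absorbs union bounds over $\mathcal S$ and over $O(\Lambda)$ batches.

**Lemma 2.** The vector $\lambda(v)$ is linear in $vv^\top$, so $\Delta(v)=\sum_j\lambda_j(v)(y_j-q(w_j))$ is a centered quadratic form. The $y_j$ are independent, with variances at most $\kappa q(w_j)^2/n_j\le4\kappa/t$. If $Q(v)<\infty$, then $\sum_j\lambda_j(v)q(w_j)=q(v)$ and $s(v)\le2\sqrt{\kappa/t}\,Q(v)$. Apply Lemma 3 to each $L_S$. ∎

### A.2 Proof of Theorem 2

Each round uses at most $5m\Lambda t_1$ units, which gives the count.

Fix a round and condition on the past. For the analysis, generate a pilot in advance for *every* unresolved set, and let the algorithm read only those it draws. This leaves its distribution unchanged.

By Lemma 3, all these pilots satisfy $q/2\le\tilde q_S\le2q$, except with probability $e^{-\Lambda/C}$. In that case the spanner has $q(w_j)\le2$. Lemma 2 with $t=t_1$ then gives, with the same exceptional probability,
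$$|\hat q(v)-q(v)|\le Q(v)/100\qquad\text{on every }L_S.\tag{2}$$
Call the round successful if both events hold.

**Resolved sets are accurate.** If $S$ is resolved in a successful round, then (2) gives $|\hat q-q|\le0.03\,\hat q$ on $L_S$. This implies the claimed bounds.

**Covered sets are resolved.** Call $S$ *covered* if $Q\le\tilde q_S$ on $L_S$. In a successful round, a covered set has $Q\le2q$. By (2), $\hat q\ge0.98q$, and so $Q\le3\hat q$.

**Most sets are covered.** Condition on all pilots. Let $S_1,\dots,S_{4m}$ be the draws, and let $S_0$ be one further independent draw. Call an index *essential* if deleting it changes either the span $\mathcal H$ or the maximal determinant associated with $\bigcup_{i=0}^{4m}\mathcal W_{S_i}$.

Any one spanner of this union comes from at most $m$ indices, and no other index is essential. By exchangeability, index $0$ is essential with probability at most $m/(4m+1)<1/4$. If it is not essential, the algorithm's spanner is also a spanner of the larger union. Lemma 1 and homogeneity then show that $S_0$ is covered.

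Let $N_l$ be the number of sets unresolved after round $l$, multiplied by the indicator that the first $l$ rounds succeed. We have shown that $\mathbb EN_l\le\mathbb EN_{l-1}/4$. Hence $P(N_\Lambda>0)\le|\mathcal S|4^{-\Lambda}$. Adding the failure probabilities of the rounds completes the proof. ∎

### A.3 Proof of Theorem 3

**Feasibility.** A scaled vertex $t_rx/n$ has load at most $t_r/n$, and rounding adds at most two units. Phase $r$ thus has load at most $u(t_r+2)$, as charged.

The numbers $R$ and $t_r$ are deterministic, with $3\le R\le\Lambda$. At most $2u$ of the load is left uncharged, so
$$1\ge uT\ge1-\alpha_0-ut_1-2u(R+1)\ge1-Cp^2\Lambda^2/n\ge\tfrac12.\tag{3}$$
It follows that $1/(Cu)\le t_{R-1}\le1/u$. Also $1/N\le\varepsilon_r\le0.01$ for $r<R$.

**Unbiasedness.** Put $\bar\mu=(\mu_0+\mu_1)/2$. Each score satisfies
$$\psi-\tau=2W\big(Y-\mu_Z+\bar\mu-\bar f\,\big).\tag{4}$$
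It is integrable because $\bar f\in\mathcal I$. It has mean zero given the earlier phases, because $Z$ is an independent fair coin. The weights in $\hat\tau_r$ are nonnegative, sum to one, and are determined by the earlier phases. This proves (a).

For $P\in\mathcal P$, it also shows that $\mathbb E(\hat\tau-\tau)^2=\mathbb E\,\Omega$, where
$$\Omega=\sum_{r\ge2}(t_r/T)^2\operatorname{Var}(\hat\tau_r\mid\text{past}).$$

**The good event.** Let $\sigma^2=V(\emptyset)=2\operatorname{Var}Y(0)+2\operatorname{Var}Y(1)$. By (A1), both arms have fourth central moment at most $C\sigma^4$. Except with probability $e^{-\Lambda/C}$,
$$|\hat y-\bar\mu|\le2\sigma,\qquad\hat s\ge\sigma/C.\tag{5}$$
The first bound follows from Chebyshev's and Hoeffding's inequalities. The second follows from the Paley–Zygmund inequality, applied to differences of disjoint pairs in the arm with larger variance.

When calibration succeeds, $q(w_{a_j})^2\le4\rho_{a_j}$, and the cell used for $y_j$ has $n_j\ge t_r\rho_{a_j}$ units. So Lemma 2 applies in phase $r$ with $t=t_r$.

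Let $\mathcal G$ be the event that (5), the conclusion of Theorem 2, and the conclusion of Lemma 2 for all $r<R$ hold. Then $P(\mathcal G^c)\le N^{-30}$. The next three steps take place on $\mathcal G$.

**Discretization.** Let $v^*$ minimize $q$ over $\{v\in L_S:v_Y=1\}$, so that $q(v^*)=V(S)/4$. Then $q(v^*)/2\le b_S\le2q(v^*)$ and $q_S(v^*)\le4b_S$. By the normal equations, some retained $v'$ has
$$q(v')=q(v^*)+q(v'-v^*)\le(1+1/N)\,q(v^*).$$
Every retained $v$ has $q(v)\le8b_S\le4\sigma^2$.

Write $I(x)=\sum_ax_ag(a)$. Then $I(x)\le I^*$ on $\Pi$, and an optimal vertex $x^\circ$ has $I(x^\circ)\ge(1-1/N)I^*$. Giving $n$ units to any one action is feasible, so
$$g(a)\le I^*/n.\tag{6}$$

**Elimination.** Fix $r<R$. Lemma 1 gives $Q(v)\le q_S(v)/\sqrt{\rho_a}$ for each action used by $\mathcal V_r$. By Lemma 2 and the projection step,
$$\Big|\frac{\hat g_r(a)}{g(a)}-1\Big|\le12\sqrt{\frac{\kappa}{t_r\rho_a}},\qquad\frac14\le\frac{\hat g_r(a)}{g(a)}\le4.$$
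For $x\in\mathcal V_r$, (6) and $I(x)\le I^*$ give $x_ag(a)\le\min\{1,x_a/n\}I^*\le\rho_aI^*$. A vertex uses at most two actions and $\rho_a\le1$, so
$$\sum_ax_a|\hat g_r(a)-g(a)|\le\varepsilon_rI^*.\tag{7}$$

Suppose $x^\circ\in\mathcal V_r$. Then (7) gives $(1-2\varepsilon_r)I^*\le M_r\le(1+\varepsilon_r)I^*$ and
$$\hat I_r(x^\circ)\ge M_r-2\varepsilon_rI^*\ge(1-3\varepsilon_r)M_r.$$
By induction, $x^\circ$ survives all these phases. Every $x\in\mathcal V_{r+1}$ satisfies
$$\hat I_r(x)\ge(1-5\varepsilon_r)I^*,\qquad I(x)\ge(1-6\varepsilon_r)I^*.\tag{8}$$

**Variance without clipping.** First use $f$ in place of $\bar f$. The score is then $2Wv^\top U+2b_1$, which has variance at most $1/g(a)$. Write $\hat g=\hat g_{r-1}$ and sum over the cells of phase $r$:
$$\frac1{\operatorname{Var}(\hat\tau_r\mid\text{past})}\ge\frac{(\sum\nu\hat g)^2}{\sum\nu\hat g^2/g}\ge2\sum\nu\hat g-\sum\nu\frac{\hat g^2}g=\sum\nu g-\sum\nu\frac{(\hat g-g)^2}{g}.$$
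Since $(\hat g-g)^2/g\le3|\hat g-g|$, (7) and (8) bound the right side below by $ut_r(1-9\varepsilon_{r-1})I^*$. The unclipped version $\Omega_0$ of $\Omega$ therefore satisfies
$$I^*\Omega_0\le\frac1{uT}\Big(1+\frac{10}T\sum_{r\ge2}t_r\varepsilon_{r-1}\Big)\le1+C\Big(\sqrt u+\frac{p^2\Lambda^2}n\Big).\tag{9}$$
Here we used (3) and $\sum_rt_r\varepsilon_{r-1}\le C\sqrt{t_{R-1}}\le C/\sqrt u$.

**Clipping and failure.** We have
$$v^\top U-(Y-\mu_Z)=(\bar\mu-f)+W(\tau/2-b_1).$$
On $\mathcal G$, the left side has $L^4$ norm at most $C\sigma$ for a fresh unit. Averaging over $W$ gives $\|f-\bar\mu\|_4\le C\sigma$. By (5), clipping occurs only when $|f-\bar\mu|\ge N^3\sigma/C$. Its probability is thus at most $CN^{-12}$ per unit, and by (A2),
$$\|f-\bar f\|_2^2\le CN^{-6}\sigma^2\le CN^{-3}V(S).$$
An unclipped score has variance at least $V(S)$, by (4) and the definition of $V(S)$. Hence $\Omega\le(1+C/N)\Omega_0$ on $\mathcal G$.

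On every run, (4) gives $\Omega\le2\sigma^2+8(|\hat y-\bar\mu|+N^3\hat s)^2$. Both $|\hat y-\bar\mu|$ and $\hat s$ are at most four times the largest warm-up deviation $|Y_i-\mu_{Z_i}|$. Thus $\mathbb E\Omega^2\le CN^{13}\sigma^4$, and Cauchy–Schwarz gives $\mathbb E[\Omega\mathbf 1_{\mathcal G^c}]\le CN^{-8}\sigma^2$. By (A2), $I^*\le N^4/\sigma^2$, so this term is at most $C/(NI^*)$. Together with (9), this proves (b).

**Normality.** On $\mathcal G$ we have $M_{R-1}/I^*=1+O(\sqrt u)$, which gives $\hat\sigma^2I^*\xrightarrow p1$.

Let $\omega_i$ be the weight of unit $i$ in $\hat\tau$. Consider the martingale $\sum_i\omega_i(\psi_i-\tau)$ with unclipped scores, stopped as soon as one of the events defining $\mathcal G$ fails. It equals $\hat\tau-\tau$ with probability tending to one. On $\mathcal G$, Cauchy–Schwarz and feasibility give
$$\Omega_0\ge\sum_i\omega_i^2V(S_i)\ge\Big(\sum_i1/V(S_i)\Big)^{-1}\ge1/I^*.$$
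With (9), this shows $I^*\Omega_0\xrightarrow p1$.

By (3) and (8), a unit with action $a$ has $\omega_i\le Cg(a)/I^*$. By (A1), its score has fourth central moment at most $C/g(a)^2$. Using (6) and $\sum_i\omega_i=1$,
$$(I^*)^2\sum_i\omega_i^4\,\mathbb E[(\psi_i-\tau)^4\mid\text{past}]\le C/n\to0.$$
The martingale central limit theorem and Slutsky's theorem give (c). ∎

### A.4 The masking construction

Gaussian laws satisfy the moment inequality in (A1) with $\kappa=6$, because $v^\top U$ is Gaussian given $W$. They have $V(S)=4\operatorname{Var}(\eta\mid X_S)$. Let $\bar I=\sum_i1/V(S_i)$ be the precision that a design actually buys. Feasibility gives $\bar I\le I^*$.

**Lemma 4.** *Fix the covariance of $(\eta,X)$, and let $\mu_0,\mu_1$ be independent $\mathcal N(0,s^2)$. Every design and estimator has Bayes risk at least $\mathbb E[(\bar I+1/(2s^2))^{-1}]$.*

*Proof.* The likelihood depends on $(\mu_0,\mu_1)$ only through the Gaussian densities of $Y_i$ given $X_{i,S_i}$ and $Z_i$. The two means are therefore independent and Gaussian under the posterior. Their precisions $J_0,J_1$ sum to at most $4\bar I+2/s^2$. The posterior variance of $\tau$ is $1/J_0+1/J_1\ge4/(J_0+J_1)$. ∎

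Set
$$h=\lfloor K/6\rfloor,\qquad k\in\{1,h\},\qquad r=K-h-k-1\ge3h.$$
Call the $h$ most expensive covariates *keys*. Their total cost $c_{\rm key}$ is at least $\bar c/11$.

**One price for both constraints.** Split the other covariates into a cheaper and a dearer half at a median cost $c_{\rm med}$.

- If $c_{\rm key}+(K-h)c_{\rm med}\le B/N$, let the *pool* be the cheaper half. Put $\pi_j=1/h$ on keys, $\pi_j=0$ elsewhere, and $n'=N$.
- Otherwise, let the pool be the dearer half. Put $\pi_j=c_j/c_{\rm key}$ for all $j$, and $n'=B/c_{\rm key}$.

Write $\pi(S)=\sum_{j\in S}\pi_j$. A $K$-set made of the keys and pool covariates costs at most $B/N$ in the first case, and at least $B/N$ in the second. Both cases therefore have the following properties.

- **(P1)** The keys have total price one, and every other $\pi_j$ is at most $1/h$. Also $\pi(S)\le11$ on $\mathcal S$, and $n\le n'\le11n$.
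- **(P2)** Every design, and every feasible allocation in (1), has total price at most $n'$.
- **(P3)** If $S$ consists of the keys and $K-h$ pool covariates, it is feasible in (1) to give $n'/\pi(S)$ units to $S$ and the rest of the $N$ units to $\emptyset$.

**Pads, locks and blocks.** The pool has at least $p/3$ covariates. We select three disjoint families from it.

The *pads* are indexed by $[r]\times[p_1]$, where $p_1=\lfloor p/(9r)\rfloor\ge16$.

There are $p_2=\lceil rp_1/24\rceil$ *locks*. Lock $j$ is assigned a set $T_j$ of $r$ pads, the graph of a map $[r]\to[p_1]$. We require that distinct locks share fewer than $r/3$ pads. Greedy selection achieves this: with $i=\lceil r/3\rceil$, each chosen map excludes at most $2^rp_1^{r-i}$ maps, so at least $(p_1/8)^i\ge rp_1/24$ can be chosen.

There are $p_3=\lfloor p/(36k)\rfloor$ *blocks*. Block $b$ consists of $k$ pairs of covariates, labeled $(b,l,\pm)$ for $l\le k$. To form the blocks, sort $4kp_3$ covariates by price and pair neighbors. The price differences within pairs total at most $1/h$. Group the pairs into $2p_3$ blocks and keep the $p_3$ with the smallest totals. Each retained block has
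$$\sum_l|\pi_{b,l,+}-\pi_{b,l,-}|\le1/(hp_3)\le C/p.\tag{10}$$

An *unlocking set* $S(j,b,x)$, for $x\in\{\pm1\}^k$, consists of the keys, lock $j$, its pads $T_j$, and the covariates $(b,l,x_l)$ for $l\le k$. It has exactly $K$ elements. We call $\iota=(j,b)$ its *cube*. The number of cubes is $H=p_2p_3\asymp p^2/k$.

**Masks.** Let $X=MG+F$. Here $M$ is large, $G$ is a mask vector, and $F$ is a signal vector, with $(\eta,F)$ Gaussian and independent of $G$.

Keys, pads and unused covariates have independent standard normal masks. Take further independent standard normals $G_0$ and $G_{b,l}$ for $l<k$, and set $G_{b,k}=G_0-\sum_{l<k}G_{b,l}$. Both covariates $(b,l,\pm)$ have mask $G_{b,l}$. Lock $j$ has mask
$$-G_0-\sum_{i\text{ key}}G_i-\sum_{i\in T_j}\gamma_{ji}G_i,$$
where the fixed real numbers $\gamma_{ji}$ are algebraically independent over $\mathbb Q$.

Call $\alpha\in\mathbb R^p$ *mask-free* if $\alpha^\top G=0$ almost surely. An unlocking set supports one such vector, with coefficient $\gamma_{ji}$ on each of its pads and one on its other elements.

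**Lemma 5.** *On an unlocking set, every mask-free vector is a multiple of this one. On any other $S\in\mathcal S$, every mask-free vector involves only block covariates.*

*Proof.* Let $\alpha$ be mask-free with at most $K$ nonzero entries. Let $J$ be the set of locks in its support.

If $J$ is empty, nothing can cancel the mask of a key, a pad or an unused covariate. So $\alpha$ involves only block covariates. On an unlocking set this forces $\alpha=0$, because $G_{b,1},\dots,G_{b,k}$ are linearly independent. Subtracting a multiple of the given vector now proves the first claim.

If $J=\{j\}$, the support contains all keys and all of $T_j$. To cancel $G_0$, some block must have a nonzero total coefficient on its $k$th pair. Cancelling the $G_{b,l}$ forces the same total on each of its pairs. The support thus contains an unlocking set, and equals it by counting.

Suppose $|J|\ge2$, and normalize one lock coefficient to one. Each pad $i\in\bigcup_{j\in J}T_j$ has
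$$\alpha_i=\sum_{j\in J:\,i\in T_j}\alpha_j\gamma_{ji}.$$
Suppose $z$ of these coefficients vanish. Each of the $z$ equations can be solved for one $\gamma_{ji}$, and different equations involve disjoint sets of $\gamma$'s. All the $\gamma$'s then lie in a field generated by $|J|-1$ lock coefficients and all but $z$ of the $\gamma$'s. Algebraic independence forces $z\le|J|-1$. The support therefore has size at least
$$|J|+\Big|\bigcup_{j\in J}T_j\Big|-z>\tfrac53r+1\ge r+2h+1\ge K,$$
a contradiction. ∎

**The large-mask limit.** Let $P_S$ be the orthogonal projection of $\mathbb R^S$ onto its mask-free vectors. The mask $G_S$ is a nondegenerate Gaussian on $\ker P_S$. Shifting $MG_S$ by $(\mathrm{Id}-P_S)F_S$ changes its law by $O(\|F_S\|/M)$ in total variation. Hence, as $M\to\infty$,
$$d_{\rm TV}\big((\eta,X_S),\,(\eta,P_SF_S+MG_S)\big)\to0,\qquad\frac{\operatorname{Var}(\eta\mid X_S)}{\operatorname{Var}(\eta\mid P_SF_S)}\to1.\tag{11}$$
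For the second limit, condition first on $P_SF_S$. The remaining signal has bounded variance and is observed through independent noise of scale $M$. With $p$, $N$ and the masks fixed, both limits are uniform over $S$ and over bounded signal covariances.

Call the experiment that reports $P_SF_S+MG_S$ in place of $X_S$ the *ideal experiment*. By coupling one unit at a time, any design behaves identically in the true and ideal experiments with probability $1-o(1)$.

### A.5 Proof of Theorem 4

**Part (a).** Take $k=1$. Give block covariate $i$ the signal $A\xi_i$, and give lock $j$ the signal $\eta+A\zeta_j+\zeta_j'/N$. All other signals are zero. The variables $\eta,\xi_i,\zeta_j,\zeta'_j$ are independent standard normals, except that $\zeta_{j^*}=-\xi_{i^*}$ for one pair $(j^*,i^*)$. This pair specifies one of the $2H$ unlocking sets, say $S^*$.

By Lemma 5 and (11), as $M\to\infty$ and then $A\to\infty$, we have $4/V(S^*)\to1+N^2$ and $V(S)\to4$ for all other $S$. So (A2) holds, and $I^*\ge nN^2/4$. Every nonzero mask-free combination contains noise independent of $\eta$, so (A1) holds too.

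Until $S^*$ is measured, the law of the ideal experiment does not depend on $(j^*,i^*)$. By (P1) and (P2), at most $n'$ unlocking sets are measured. For some choice of the pair, $S^*$ is therefore measured with probability at most $n'/(2H)+o(1)\le0.005$. On the complementary event, $\bar I\le N/4+o(1)$.

For large $s$, Lemma 4 gives Bayes risk at least $0.99\cdot4/N$. Some $(\mu_0,\mu_1)$ has at least this risk. Since $V(\emptyset)=4$, this proves (a).

**Signals for parts (b) and (c).** Put $A^2=N/n'$ and $\pi_j^+=\pi(T_j\cup\{j\})$. Pads and unused covariates have zero signal. The other signals are as follows.

| Covariate | Signal | Noise variance |
|---|---|---|
| key $i$ | $A\pi_i\eta$ | $0$ |
| block covariate $i$ | $A\pi_i\eta+\xi_i$ | $\pi_i+1/(2k)$ |
| lock $j$ | $A\pi_j^+\eta+\zeta_j$ | $\pi_j^++1/2$ |

The noises are independent of $\eta$. The $\xi_i$ are mutually independent, as are the $\zeta_j$.

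Each cube $\iota=(j,b)$ has a parameter $\theta_\iota\in\mathbb R^k$ with $\|\theta_\iota\|_1\le1/4$. With $\pi_\iota=\min_x\pi(S(j,b,x))$, set
$$\operatorname{Cov}(\xi_{b,l,\pm},\zeta_j)=\mp\,\pi_\iota\theta_{\iota,l}/2.$$
Call $\theta$ *valid* if this cross-covariance matrix has operator norm below $1/(2\sqrt k)$. The noise covariance is then positive definite, and (A1) holds as in part (a).

For $S=S(j,b,x)$, the mask-free combination equals $A\pi(S)\eta$ plus noise of variance $\pi(S)(1-\lambda_S\langle x,\theta_\iota\rangle)$. Here $\lambda_S=\pi_\iota/\pi(S)$, which lies in $[1-C/p,1]$ by (10). By (11),
$$\frac4{V(S)}\to1+A^2\pi(S)f_S,\qquad f_S=\frac1{1-\lambda_S\langle x,\theta_\iota\rangle}.\tag{12}$$
Any other set reveals at most the signals of its block covariates. Its limit is thus at most
$$1+A^2\sum_{i\in S}\frac{\pi_i^2}{\pi_i+1/(2k)}\le1+A^2\pi(S).\tag{13}$$
In particular, (A2) holds.

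**Reduction to a bandit.** Consider a bandit in which a pull of $(\iota,x)$ returns a $\mathcal N(0,1-\lambda_S\langle x,\theta_\iota\rangle)$ variable. It is defined whether or not $\theta$ is valid.

A player can simulate the ideal experiment without knowing $\theta$. It draws $(\mu_0,\mu_1)$ from the prior of Lemma 4 and generates $\eta$ and the masks itself. For an unlocking set, it obtains the noise from one pull. For any other set, Lemma 5 shows that only block signals are needed, and their joint law with $\eta$ is known. Every design thus becomes a bandit strategy with at most $n'$ pulls.

Set $n_0=\lceil10n'/H\rceil\asymp nk/p^2$. The hypotheses ensure that $16\le n_0\le n'/22$.

We will draw a special cube $\iota^*$ uniformly. Its parameter has a law $\mathbb Q_1$, and all other parameters are independent with a law $\mathbb Q_0$. Given $\iota^*$, let $\Phi(\vartheta)$ be the probability that it is pulled more than $n_0$ times when $\theta_{\iota^*}=\vartheta$.

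If $\vartheta$ also had law $\mathbb Q_0$, the run would be independent of $\iota^*$. Markov's inequality then gives
$$\mathbb E_{\iota^*}\mathbb E_{\mathbb Q_0}\Phi\le0.1.\tag{14}$$

**Analytic continuation.** Fix all coordinates of $\vartheta$ but one, with total absolute value at most $1/4$. Let the remaining coordinate be a complex number $z$ with $|z|\le1/4$.

The event defining $\Phi$ is decided before the $(n_0+1)$st observation from $\iota^*$. So $\Phi$ is an integral of at most $n_0$ Gaussian densities involving $z$, against probability kernels that do not involve $z$. Each such density has a complex variance $w$ with $\operatorname{Re}w\ge1/2$ and $|\operatorname{Im}w|\le|z|$. Moreover,
$$\int_{\mathbb R}\big|(2\pi w)^{-1/2}e^{-y^2/(2w)}\big|\,dy=\Big(\frac{|w|}{\operatorname{Re}w}\Big)^{1/2}\le(1+4|z|^2)^{1/4}\le e^{|z|^2}.$$
These densities share an integrable Gaussian envelope, so $\Phi$ is analytic in $z$. Integrating backward from the last observation gives
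$$|\Phi|\le e^{n_0|z|^2}.\tag{15}$$

**The prior for (b).** Take $k=1$, $t=0$ and $\Delta=1/(100\sqrt{n_0})\asymp p/\sqrt n$. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the point masses at $0$ and $\Delta$. Cauchy's estimate on $|z|=n_0^{-1/2}$ gives $|\Phi(\Delta)-\Phi(0)|\le e/99<0.2$. The cross-covariance matrix has two nonzero entries, each at most $11\Delta/2$ in size, so $\theta$ is valid.

**The prior for (c).** For bounded $K$, part (b) already implies (c). We may therefore take $k=h$ larger than any given constant. Let $d$ be the least even integer above $\log(20k)$, and put $\delta=e^{-2}\sqrt{d/n_0}$. The hypothesis $n\ge Cp^3\log K$ makes $kp\delta^2$ as small a constant as we wish. In particular, $k\delta\le1/4$ and $e^2\delta\le1/4$.

We use the moment-matching priors of [19], in the form given by Cai and Low [4, Lemma 1] together with Bernstein's bound on polynomial approximation of $|y|$. There are symmetric probability measures $\nu_0,\nu_1$ on $[-\delta,\delta]$ with equal moments through order $d$, such that
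$$\int|y|\,d\nu_1-\int|y|\,d\nu_0\ge\beta\delta/d$$
for an absolute constant $\beta>0$.

Apply Cauchy's estimate to (15) on $|z|=e^2\delta$, where $|\Phi|\le e^d$. On $[-\delta,\delta]$, the function $\Phi$ differs from its Taylor polynomial of degree $d$ by at most $\sum_{i>d}e^{d-2i}\le e^{-d}$. Replacing $\nu_0$ by $\nu_1$ one coordinate at a time gives
$$\big|\mathbb E_{\nu_1^{\otimes k}}\Phi-\mathbb E_{\nu_0^{\otimes k}}\Phi\big|\le2ke^{-d}\le0.1.$$

Set
$$\Delta=\frac{\beta k\delta}{3d}\asymp p\sqrt{\frac K{n\log K}},\qquad t=k\int|y|\,d\nu_0+\Delta.$$
Let $\mathbb Q_0$ be $\nu_0^{\otimes k}$ conditioned on $\|\vartheta\|_1\le t$. Let $\mathbb Q_1$ be $\nu_1^{\otimes k}$ conditioned on $\|\vartheta\|_1\ge t+\Delta$. By Chebyshev's inequality, each conditioning removes mass at most $9d^2/(\beta^2k)\le0.05$. Hence $|\mathbb E_{\mathbb Q_1}\Phi-\mathbb E_{\mathbb Q_0}\Phi|\le0.2$.

It remains to check validity. Given all absolute values, the signs of the $\theta_{\iota,l}$ are independent and fair. The cross-covariance matrix stacks a matrix and its negative. That matrix has dimensions at most $p$ and conditionally independent centered entries bounded by $6\delta$. Its norm is at most $C\delta\sqrt p$ with probability at least $0.9$ [20, Theorem 4.4.5]. Since $kp\delta^2$ is small, $\theta$ is valid with probability at least $0.9$.

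**From pulls to variance.** For either prior, (14) and the bound of $0.2$ show that $\iota^*$ is pulled more than $n_0$ times with probability at most $0.3$. So for some $\iota^*$ and some valid $\theta$, it is pulled at most $n_0$ times with probability at least $0.6$. For large $M$, this probability is at least $1/2$ in the true experiment. Fix this instance.

Put $f_0=1/(1-t)$, and let $f_*\le4/3$ be the maximum of $f_S$ over the special cube. Sets in other cubes have $f_S\le f_0$. Under either prior, $t+\Delta\le C\Delta\log K$. Since $\lambda_S\ge1-C/p$ and $p/K$ is large, choosing $x$ to match the signs of $\theta_{\iota^*}$ gives
$$f_*\ge\frac1{1-t-\Delta/2}\ge f_0+\Delta/2.$$

By (12), (13), (P2) and (P3),
$$4I^*=N(1+f_*)+o(1).$$
When the special cube is pulled at most $n_0$ times, it receives total price at most $11n_0\le n'/2$. On that event, for large $M$,
$$4\bar I\le N\Big(1+\frac{f_0+f_*}2\Big)+o(1)\le4I^*(1-\Delta/10).$$
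Since $\bar I\le I^*$ always, we obtain $\mathbb E\bar I\le I^*(1-\Delta/20)$.

Take $s$ large, and then $M$ large. By Lemma 4 and Jensen's inequality, some $(\mu_0,\mu_1)$ has
$$I^*\,\mathbb E(\hat\tau-\tau)^2\ge1+\Delta/40.$$
The two values of $\Delta$ give (b) and (c). ∎
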